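\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{The Cost of Pairwise Privacy for Sparse Update Positions Shared Between Two Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the positions of sparse updates can be hidden in private federated submodel learning before the gain from sparsification is lost. The noisy shuffling mechanism of Vithana and Ulukus gives two databases additive shares, modulo $q$, of the indicator vector of the updated positions. It hides each single position, but not pairs of positions. We prove a converse for all mechanisms that produce two such shares, linear or not. Suppose that the supports are independent and uniform with a fixed density $r$, that all writes together have $T$ positions, and that at most $\epsilon$ bits leak about any pair. Then, to first order, each database must receive $\frac12\log(\min\{q^2,1/\epsilon\}/T)$ bits per position, including its setup. This quantity does not depend on $r$. The proof uses optimal transport. Masks drawn from a Hadamard lattice attain the bound to first order when $T$ and $1/r$ are powers of two, provided that $\epsilon\ge q^{-2}$ or $q$ is also a power of two. We also show that for $q\ge P$, a noisy $P\times P$ permutation-reversing matrix that hides ordered pairs needs $(\frac12-o(1))P^2$ symbols, which is tight when $q=P$ is prime.
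\end{abstract}

\section{Introduction}

In private federated submodel learning (FSL), non-colluding databases hold a model in secret-shared form, and users modify parts of it without disclosing which parts or by how much. This task is called private read update write (PRUW) \cite{jia,journal}. With sparsification, a user changes only a fraction $r$ of the $P$ subpackets of a submodel. The set of changed positions then becomes a secret in its own right.

Vithana and Ulukus \cite{source} hide this set by noisy shuffling. All users relabel their positions with one secret permutation, and each database stores a masked $P\times P$ matrix that undoes the relabeling. Their privacy constraint concerns one parameter at a time: given everything that a database has received, the update of any one parameter keeps its prior distribution. Pairs of parameters are not protected. For instance, a database sees how many positions two users have in common. Later work reduces the constants in the costs \cite{journal}, and shrinks the matrix by allowing more leakage \cite{segment}. We ask how much further the privacy can be raised, and how much the matrix can be shrunk. The feature of the mechanism that decides both questions is that \emph{two} databases already hold additive shares of the positions.

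It is well known that two additive shares of a sparse vector cannot be short if the whole vector is perfectly hidden; see \cite{chor,itdpf}. Short shares are possible under computational assumptions \cite{preamble}, or with three or more databases \cite{itdpf}. The best three-database result that we know of uses $2^{O((\log\log P)^2)}$ bits for one nonzero entry, over a suitable prime field \cite{ball}. The tradeoff between leakage and the number of zeros in the shares is studied in \cite{bitar}. Hiding each coordinate separately is known as perfect sample privacy \cite{sample}. None of these works gives a converse when only pairs of coordinates are hidden. In that case a database may learn almost all of the entropy of the vector, and the argument for full privacy does not apply. The closest results are the determinant and Smith normal form bounds for codes spanned by designs \cite{sin,assmus}. In our setting, they address only shares that are uniform on a coset of a subgroup and that leak nothing about pairs.

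This paper contributes the following, for independent and uniformly random supports: 1) a converse under pairwise privacy for arbitrary two-database mechanisms, with any coordinator, modulus and leakage; 2) schemes that match it to first order when the dimensions and $1/r$ are powers of two, and either the leakage is at least $q^{-2}$ or the modulus $q$ is a power of two; 3) a lower bound on the size of a permutation-reversing matrix that hides ordered pairs, which is asymptotically tight for prime $q=P$; 4) two simple schemes showing that the gain from sparsification returns with more leakage, or with a third database and sufficiently many writes. We treat the positions in the writing phase, and do not consider the reading phase or the submodel index.

\section{Problem Setting}

There are $U$ writes in total, counted over all users and rounds. Each write changes $k=rP$ of $P$ subpackets, where $0<k<P$. Let $\Delta_u\in\{0,1\}^P$ indicate the positions changed by write $u$. We take $\Delta_1,\dotsc,\Delta_U$ to be independent and uniform over the vectors of weight $k$, which agrees with the marginals prescribed in \cite{source}. Their concatenation is $\Delta$, and we write
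\begin{align}
T=UP,\qquad v=r(1-r).
\end{align}
Logarithms are to base 2 unless indicated, $h$ is the binary entropy function, $|\cdot|$ on vectors is the Euclidean norm, and $\law(\cdot)$ denotes the law of a random variable.

A coordinator draws, independently of $\Delta$, a key for each write and a setup for each database. The user who performs write $u$ sends each database a message that depends on $\Delta_u$, the key and private randomness. The view $V_n$ of database $n$ consists of its setup and its $U$ messages. There are two databases unless stated otherwise, and $q\ge2$ is an integer.

\emph{Correctness:} Database $n$ computes a share $X_n\in\Z_q^T$ as a function of $V_n$, such that
\begin{align}
\textstyle\sum_n X_n=\Delta \pmod q.
\end{align}

\emph{Privacy of order $t$:} For $\epsilon\in[0,1]$, a scheme is $(t,\epsilon)$-private if
\begin{align}
I(\Delta_J;V_n)\le\epsilon
\end{align}
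for each $n$ and each set $J$ of at most $t$ of the $T$ positions. The constraint of \cite{source}, applied to the positions, is $(1,0)$-privacy.

\emph{Cost:} The cost is the number of $q$-ary symbols received per position, with the setup spread over all writes,
\begin{align}
C=\frac{\sum_n H(V_n)}{T\log q}.
\end{align}
Ignoring sparsity and using a one-time pad gives $C=2$.

\emph{The mechanism of \cite{source}:} Database $n$ stores $R_n=R+\beta_n\bar Z$, where $R$ is a uniform permutation matrix, $\bar Z$ is uniform noise and $\beta_n\ne0$. For write $u$ it learns $y_u=R^{-1}\Delta_u$. The $\beta_n$ are values of a polynomial of degree $\ell$ at $4\ell+2$ distinct points, so we may assume $\beta_1\ne\beta_2$. Then
\begin{align}
\Delta_u=\frac{\beta_2}{\beta_2-\beta_1}R_1y_u-\frac{\beta_1}{\beta_2-\beta_1}R_2y_u,
\end{align}
which is a two-database scheme with $C\le 2h(r)/\log q+2P/U$. Since $R$ is independent of $V_n$, the scheme is $(1,0)$-private. Given $V_n$, writes $u\neq u'$ both change a given subpacket with probability $\ip{y_u}{y_{u'}}/P$. This probability has variance $v^2/(P-1)$. By Pinsker's inequality, the pair leaks at least $2v^2/(P-1)$ bits, for every $U\ge2$.

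\section{Main Results}

\begin{theorem}\label{main}
(a) For all $q,P,U,r$, every $(2,\epsilon)$-private two-database scheme satisfies, for $n=1,2$,
\begin{align}\label{lower}
\frac{H(V_n)}{T}\ge\Big(1-\frac1P\Big)\log\frac{1}{9\sqrt T\,\big(\sqrt v/q+\sqrt\epsilon/v\big)}.
\end{align}
(b) Let $P$, $U$ and $1/r$ be powers of two. For every $q$ and every $\epsilon>0$, there is a $(3,\epsilon)$-private two-database scheme with
\begin{align}\label{upper1}
\frac{H(V_n)}{T}\le\frac12\log\Big(1+\frac1{T\epsilon}\Big)+\log\frac1r+7.
\end{align}
If $q$ is also a power of two, there is a $(3,0)$-private two-database scheme with
\begin{align}\label{upper2}
\frac{H(V_n)}{T}\le\Big(\log\frac q{\sqrt T}\Big)^{+}+\frac12\sqrt{\log T}+\log\frac1r+2.
\end{align}
\end{theorem}

We say that a sequence of problems is in the \emph{regime $(\lambda,\eta)$} if $r$ is fixed, $P,q\to\infty$, and
\begin{align}
\log_qT\to\lambda<\infty,\qquad \log_q(1/\epsilon)\to\eta\in[0,\infty].
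\end{align}
Zero leakage is included as $\eta=\infty$. Dividing \eqref{lower}--\eqref{upper2} by $\log q$ gives the optimal cost.

\begin{corollary}\label{exact}
In the regime $(\lambda,\eta)$, let $P$, $U$ and $1/r$ be powers of two, and suppose that $\eta\le2$ or that $q$ is a power of two. For $t=2$ and $t=3$, the optimal cost of $(t,\epsilon)$-private two-database schemes converges to
\begin{align}
\big(\min\{2,\eta\}-\lambda\big)^+.
\end{align}
\end{corollary}

\begin{remark}
The limit does not depend on $r$. With zero leakage and $\lambda=0$, hiding pairs costs as much as sending a dense, fully private vector. For $\lambda>0$ a saving is possible, but it comes from the length of the vector and not from its sparsity.
\end{remark}

The next result concerns the permutation-reversing matrix itself.

\begin{theorem}\label{matrix}
Let $R$ be a random $P\times P$ permutation matrix with $R=X_1+X_2 \pmod q$. Suppose that, conditioned on either one of the shares, the permutation maps each ordered pair of distinct indices to a uniform ordered pair of distinct indices. Then
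\begin{align}\label{matlower}
H(X_n)\ge(P-1)^2\log\frac{q}{17\sqrt P},\qquad n=1,2.
\end{align}
If $q=P$ is prime, such a sharing exists with at most $P(P+1)/2$ symbols per share. If only the image of each single index must be uniform, then $P$ symbols suffice for every $q$.
\end{theorem}

\begin{remark}
After scaling, the matrices $R_1,R_2$ of \cite{source} satisfy this hypothesis. Among sharings that do so, their size $P^2$ is optimal within a factor $2+o(1)$ as $P\to\infty$ with $q\ge P$, and within $1+o(1)$ if also $\log_qP\to0$. For $(1,0)$-privacy alone, a circulant matrix is enough.
\end{remark}

Finally, we show two ways to recover the gain from sparsification.

\begin{theorem}\label{cheap}
Fix $r$ and $t\ge2$.

(a) For all $q,P,U$ and $\epsilon>0$, two databases achieve $(t,\epsilon)$-privacy with
\begin{align}
C\le\frac{4h(r)}{\log q}+O_{r,t}\Big(\frac{\log T}{T\epsilon}\Big).
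\end{align}
(b) For all $P,U$ and every prime $q\ge5$, three databases achieve $(t,0)$-privacy with
\begin{align}
C\le\frac{3h(r)}{\log q}+\frac{30P}{U^{1/t}}.
\end{align}
\end{theorem}

\begin{remark}
Theorems~\ref{main}(a) and~\ref{cheap}(a) give a threshold for every fixed $t\ge2$, with no power-of-two assumption. In the regime $(\lambda,\eta)$ with $\lambda<2$, the optimal two-database cost tends to zero if $\eta<\lambda$, and is bounded away from zero if $\eta>\lambda$. Thus, in this regime, the pairwise leakage $\Omega(1/P)$ of \cite{source} can be lowered to about $1/(UP)$ at vanishing cost, and no further.
\end{remark}

\begin{remark}
By Theorem~\ref{cheap}(b), the converse is a limit on mechanisms with two shares, and not on all PRUW schemes. We do not determine the exact cost in general for $t\ge4$, or for $\eta>2$ when $q$ is not a power of two. The bound \eqref{lower} holds in these cases as well.
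\end{remark}

\section{Converse}

\subsection{An Entropy Inequality for Additive Shares}

Both lower bounds follow from one lemma, which uses only the first two conditional moments of the secret.

\begin{lemma}\label{key}
Let $W$ be a random vector in $\Z^d$, and let $X_1,X_2\in\Z_q^d$ satisfy $X_1+X_2=W\pmod q$. Put $\xi=W-\E W$. Suppose that $|\xi|\le\rho$ and that $\Sigma=\E\,\xi\xi^\top$ is nonsingular. Define
\begin{align}
\delta=\rho\,\E\big|\E[\xi|X_1]\big|+\rho\,\E\big|\E[\xi|X_2]\big|+\E\big\|\E[\xi\xi^\top|X_1]-\Sigma\big\|_{\mathrm F},
\end{align}
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Then
\begin{align}\label{keybound}
H(X_1)\ge d\log\frac{q\,d\,(\det\Sigma)^{1/d}}{\sqrt{2\pi e}\,\big(\rho^3+q\sqrt d\,\delta/2\big)}.
\end{align}
\end{lemma}

The idea is to divide the torus $\R^d/q\Z^d$ into convex cells, one for each value of $X_1$, with volumes proportional to the probabilities. Privacy forces the cells to be thin on average, so the probabilities are small. The cells are the optimal transport cells of Aurenhammer, Hoffmann and Aronov \cite{aha}. The argument is inspired by the use of the Alexandrov maximum principle to bound stationary measures of random walks without drift \cite{lawler,kuo}.

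\begin{IEEEproof}
\emph{Step 1: the cells.} Let $\mu$ be the law of $X=-X_1$, and let $\Gamma\subseteq\Z^d$ consist of all integer vectors whose residues lie in the support of $\mu$. For a real function $\psi$ on this support, extended periodically to $\Gamma$, define
\begin{align}
\phi(y)&=\min_{x\in\Gamma}\Big\{\tfrac12|y-x|^2-\psi(x)\Big\},\qquad y\in\R^d,\\
K_x&=\Big\{z\in\R^d:\ \phi(x+z)=\tfrac12|z|^2-\psi(x)\Big\},\qquad x\in\Gamma.
\end{align}
The function $\phi$ is continuous and $q\Z^d$-periodic. The set $K_x$ depends only on $x$ modulo $q$. It is an intersection of closed half-spaces, because $|z|^2$ cancels when two terms of the minimum are compared.

We choose $\psi$ to maximize
\begin{align}
G(\psi)=\sum_x\mu(x)\psi(x)+q^{-d}\int_{[0,q)^d}\phi(y)\,dy.
\end{align}
To see that a maximizer exists, note that $G$ is continuous and is unchanged when a constant is added to $\psi$. If $\max\psi=0$, then $\phi\le dq^2/8$, so $G\to-\infty$ as $\min\psi\to-\infty$. Next, outside countably many hyperplanes, the minimum defining $\phi(y)$ is attained at a unique point. Dominated convergence therefore gives $\partial G/\partial\psi(x)=\mu(x)-q^{-d}\vol(K_x)$. At the maximizer,
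\begin{align}\label{volume}
\vol(K_x)=q^d\mu(x).
\end{align}

\emph{Step 2: a half-space containing the cell.} For $y\in\R^d$, let $g_y(z)=\frac12|z|^2-\phi(y+z)$. This function depends only on $y$ modulo $q$. It has a minimizer, and by the periodicity of $\phi$, all of its minimizers lie in $[-q/2,q/2]^d$. For $x\in\Gamma$ we have $g_x\ge\psi(x)$, with equality exactly on $K_x$. Thus $K_x$ is the set of minimizers of $g_x$.

Fix an outcome, and let $x\in\Gamma$ represent $X$. Since $x+\xi\equiv X_2-\E W$ modulo $q\Z^d$, we can select a minimizer $z'$ of $g_{x+\xi}$ that is a function of $X_2$ alone. For any $z\in K_X$,
\begin{align}
g_x(z)\le g_x(z'+\xi),\qquad g_{x+\xi}(z')\le g_{x+\xi}(z-\xi).
\end{align}
When these inequalities are added, the terms in $\phi$ cancel, and we obtain
\begin{align}\label{half}
f(z):=|\xi|^2+\ip{z'-z}{\xi}\ge0\qquad\text{for all }z\in K_X.
\end{align}

\emph{Step 3: the width of the cell.} Let $m_x$ and $A_x^2$ be the mean and the covariance of the uniform law on $K_x$, with $A_x$ positive definite. Keep the outcome fixed, and let $z$ be uniform on $K_X$. By the Brunn--Minkowski inequality, $S(a)=\Pr_z[f(z)\ge a]$ is log-concave. By \eqref{half}, $S(0)=1$. Hence $S(a+b)\le S(a)S(b)$ for $a,b\ge0$. Integrating over $a$ and $b$ gives the classical bound $\E_z f^2\le2(\E_z f)^2$. So the standard deviation of $f$ is at most its mean, that is,
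\begin{align}\label{width}
|A_X\xi|\le|\xi|^2+\ip{z'}{\xi}-\ip{m_X}{\xi}.
\end{align}

\emph{Step 4: averaging.} Each of $|z'|$, $|m_X|$ and $\|A_X\|_{\mathrm F}$ is at most $q\sqrt d/2$, because all minimizers lie in the cube. We take expectations in \eqref{width}, conditioning on $X_2$ in the term with $z'$ and on $X_1$ in the term with $m_X$:
\begin{align}
\E|A_X\xi|\le\rho^2+\frac{q\sqrt d}{2}\Big(\E\big|\E[\xi|X_1]\big|+\E\big|\E[\xi|X_2]\big|\Big).
\end{align}
Moreover, $\E\tr\big(A_X\E[\xi\xi^\top|X_1]\big)=\E\,\xi^\top A_X\xi\le\rho\,\E|A_X\xi|$. The Cauchy--Schwarz inequality for the Frobenius norm now gives
\begin{align}\label{trace}
\E\tr(A_X\Sigma)\le\rho^3+q\sqrt d\,\delta/2.
\end{align}

\emph{Step 5: entropy.} The Gaussian maximizes differential entropy for a given covariance, so $\vol(K_x)\le(2\pi e)^{d/2}\det A_x$. By the inequality of arithmetic and geometric means and \eqref{volume},
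\begin{align}
\tr(A_x\Sigma)\ge d\,(\det A_x\det\Sigma)^{1/d}\ge\frac{q\,d\,(\det\Sigma)^{1/d}}{\sqrt{2\pi e}}\,\mu(x)^{1/d}.
\end{align}
Jensen's inequality gives $\E\,\mu(X)^{1/d}\ge2^{-H(X_1)/d}$. Together with \eqref{trace}, this proves \eqref{keybound}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{main}(a)}

Delete the last position of each write, in $\Delta$ and in both shares. Call the remaining secret $W$, so that $d=U(P-1)$. Let $B=I-\frac1P\one\one^\top$, of size $(P-1)\times(P-1)$; its determinant is $1/P$. The covariance $\Sigma$ consists of $U$ diagonal blocks equal to $\frac{vP}{P-1}B$. Since $P^{1/(P-1)}\le2$,
\begin{align}
d\,(\det\Sigma)^{1/d}=Tv\,P^{-1/(P-1)}\ge Tv/2.
\end{align}
Since $|\Delta-r\one|^2=Tv$, we may take $\rho=\sqrt{Tv}\le\sqrt T/2$.

Each of $\xi_i$ and $\xi_i\xi_j$ depends on at most two positions and takes values in an interval of length at most 1. By data processing and Pinsker's inequality, its conditional mean given either share has variance at most $\epsilon/2$. Therefore,
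\begin{align}
\delta\le2\rho\sqrt{d\epsilon/2}+d\sqrt{\epsilon/2}\le T\sqrt{2\epsilon}.
\end{align}
Lemma~\ref{key} gives
\begin{align}
H(V_1)\ge H(X_1)\ge U(P-1)\log\frac{qTv/2}{\sqrt{2\pi e}\,T^{3/2}\big(v^{3/2}+q\sqrt\epsilon\big)}.
\end{align}
As $2\sqrt{2\pi e}<9$, this implies \eqref{lower}. The case $n=2$ is symmetric.

\begin{remark}
Lemma~\ref{key} also applies to quantized values. If the nonzero updates are independent uniform signs, then $\Sigma=rI$ and $\rho^2=rT$. Two shares that each leak nothing about any pair of updates then have entropy at least $T\log(q/\sqrt{2\pi e\,rT})$ each.
\end{remark}

\subsection{Proof of the Lower Bound in Theorem~\ref{matrix}}

Let $W$ be the upper left $(P-1)\times(P-1)$ block of $R$, so that $d=(P-1)^2$. Given either share, $R$ has the same first two moments as a uniform permutation matrix. Hence $\delta=0$ and $\Sigma=\frac1{P-1}B\otimes B$. It follows that
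\begin{align}
d\,(\det\Sigma)^{1/d}=(P-1)P^{-2/(P-1)}\ge(P-1)/4.
\end{align}
We may take $\rho^2=\|R-\E R\|_{\mathrm F}^2=P-1$. Since $4\sqrt{2\pi e}<17$, Lemma~\ref{key} gives \eqref{matlower}.

\section{Proposed Schemes}

The coordinator shares a highly structured sparse vector, which we call the template. Each user then announces a relabeling that turns one block of the template into the user's own support. The structure of the template is what allows a mask of small entropy.

\subsection{Initialization and Writing Phase}

\begin{lemma}\label{relabel}
Let $F=(F_1,\dotsc,F_U)\in\{0,1\}^T$ be random, with each block of weight $k$, and let $F=Z_1+Z_2\pmod q$. Suppose that for $n=1,2$ and all $|J|\le t$,
\begin{align}\label{hyp}
\E\,D\big(\law(F_J|Z_n)\,\big\|\,\law(\Delta_J)\big)\le\epsilon.
\end{align}
Then there is a $(t,\epsilon)$-private scheme with $H(V_n)\le H(Z_n)+2Th(r)$.
\end{lemma}

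\begin{IEEEproof}
Let $K=\binom Pk$. A permutation $\sigma$ of the $P$ positions acts on the vectors of weight $k$ by a $K\times K$ permutation matrix. These matrices lie in a hyperplane of $\R^{K^2}$, and their average has all entries equal to $1/K$. By Carath\'eodory's theorem, there is a law $\omega$ on at most $K^2$ permutations under which $\sigma f$ is uniform for every $f$ of weight $k$. This law is public.

The coordinator gives $Z_n$ to database $n$, and $F_u$ to the user of write $u$. The user draws $\sigma_u$ from $\omega$ conditioned on $\sigma_uF_u=\Delta_u$, and sends its index to both databases. The index has entropy at most $2\log K\le2Ph(r)$. Database $n$ applies $\sigma_u$ to block $u$ of $Z_n$. The two results sum to $\Delta_u$.

Given $(F,Z_1,Z_2)$, the $\sigma_u$ are independent, and $\sigma_u=\sigma$ has probability $\frac1K\cdot\frac{\omega(\sigma)}{1/K}=\omega(\sigma)$. So the relabelings are independent of $(F,Z_1,Z_2)$. Once they are fixed, $\Delta_J=F_{J'}$, where the tuple $J'$ is the preimage of $J$. The prior is invariant under relabeling, so $\law(\Delta_J)=\law(\Delta_{J'})$. Thus $I(\Delta_J;V_n)$ is an average of the quantities in \eqref{hyp}.
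\end{IEEEproof}

\subsection{The Template}

Let $P=2^p$, $T=2^m$ and $r=2^{-a}$. Label the positions by $w=(u,x)\in\F_2^{m-p}\times\F_2^p$. Independently choose a uniform matrix $M\in\F_2^{a\times p}$ of rank $a$, a uniform $M'\in\F_2^{a\times(m-p)}$, and a uniform $c\in\F_2^a$. Set
\begin{align}
F(u,x)=1\quad\text{if and only if}\quad Mx=M'u+c.
\end{align}
Each block $F_u$ is the indicator of an affine subspace with $k$ points.

We claim that $\law(F_J)=\law(\Delta_J)$ for $|J|\le3$. The law of $F_u$ is invariant under the affine group of $\F_2^p$, which is transitive on $j$-tuples of distinct points for $j\le3$. So the probability that $j\le3$ given points all lie in the subspace depends only on $j$. By double counting, it equals $\binom kj/\binom Pj$. This proves the claim within one block. For up to three distinct $u$, the offsets $M'u+c$ are uniform, mutually independent, and independent of $M$. Hence an entry of $F_J$ that is alone in its block equals 1 with probability $r$, independently of the other entries. At most one block contains two or more entries of $J$, and the claim follows. For this template and $t=3$, condition \eqref{hyp} therefore reads $I(F_J;Z_n)\le\epsilon$.

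Let $\bS$ be the $T\times T$ Sylvester--Hadamard matrix, with entries $(-1)^{w\cdot w'}$. The template has the form $F(w)=2^{-a}\prod_{i=1}^a\big(1+(-1)^{f_i(w)}\big)$ with affine functions $f_i$. Expanding the product shows that $F$ lies in the lattice
\begin{align}
\Lambda=\Z^T\cap2^{-a}\bS\Z^T.
\end{align}
In the next two subsections, $Z_1=F+Z$ and $Z_2=-Z$ modulo $q$, where the mask $Z$ is independent of $F$.

\subsection{Masks for Zero Leakage}

Let $q=2^b$, and let $Z$ be uniform on the image of $\Lambda$ in $\Z_q^T$. Then each $Z_n$ is uniform on this subgroup and independent of $F$. It remains to bound the size of the subgroup, which is the standard computation behind the Smith normal form of $\bS$.

Regard $w_1,\dotsc,w_m\in\{0,1\}$ as integers. Each column of $\bS$ is a product of factors $1-2w_i$. It is therefore an integer combination of the vectors $2^{|E|}\prod_{i\in E}w_i$, where $E\subseteq\{1,\dotsc,m\}$. Modulo $q$, such a vector has order $2^{(b-|E|)^+}$. Also, $\bS\Z^T$ has index at most $2^{aT}$ in $\Lambda$. The size of a uniform set $E$ has mean $m/2$ and standard deviation $\sqrt m/2$, so
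\begin{align}
\frac{H(Z_n)}T\le a+\frac1T\sum_E(b-|E|)^+\le a+\Big(b-\frac m2\Big)^++\frac{\sqrt m}2.
\end{align}
Lemma~\ref{relabel} now gives \eqref{upper2}.

\subsection{Masks for Positive Leakage}

Let $q$ be arbitrary. Put $s^2=T+12/\epsilon$ and $\gamma(y)=e^{-|y|^2/(2s^2)}$, and write $\gamma(A)=\sum_{y\in A}\gamma(y)$. Draw $Z\in\Lambda$ with probabilities $\gamma(z)/\gamma(\Lambda)$. We work over the integers, since reduction modulo $q$ increases neither entropy nor leakage. The Fourier transform of $\gamma$ is positive, so Poisson summation gives the standard inequality \cite{bana}
\begin{align}\label{poisson}
\gamma(\Lambda+y)\le\gamma(\Lambda)\qquad\text{for all }y\in\R^T.
\end{align}

\emph{Entropy:} Completing the square and using \eqref{poisson} gives $\E e^{\ip\theta Z}\le e^{s^2|\theta|^2/2}$ for all $\theta$. Since $Z$ is symmetric, $\E\ip\theta Z^2\le s^2|\theta|^2$. The vector $2^a\bS^{-1}Z=2^a\bS^\top Z/T$ determines $Z$. Its entries are integers with second moments at most $\nu=4^as^2/T$. Each entry therefore has entropy at most $\frac12\log\big(2\pi e(\nu+\frac1{12})\big)$ \cite{cover}. Hence
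\begin{align}\label{gent}
\frac{H(Z_n)}T\le\frac{H(Z)+H(F)}T\le\frac12\log\Big(1+\frac1{T\epsilon}\Big)+a+5,
\end{align}
where we used $H(F)\le T$ and $\frac12\log(24\pi e)<4$.

\emph{Leakage:} The share $Z_2$ is independent of $F$. For $Z_1$, we compare with the law $Q(y)=\gamma(y-r\one)/\gamma(\Lambda-r\one)$ on $\Lambda$. Let $Q_f$ be the law of $f+Z$. For templates $f,f'$, put $\xi=f-r\one$ and $\xi'=f'-r\one$. Completing the square and using \eqref{poisson},
\begin{align}\label{second}
\sum_{y\in\Lambda}\frac{Q_f(y)Q_{f'}(y)}{Q(y)}
=e^{\ip\xi{\xi'}/s^2}\,\frac{\gamma(\Lambda-r\one)\,\gamma(\Lambda-r\one-\xi-\xi')}{\gamma(\Lambda)^2}\le e^{\ip\xi{\xi'}/s^2}.
\end{align}
Fix $|J|\le3$ and a pattern $\alpha$ with $p_\alpha=\Pr[F_J=\alpha]>0$. Draw $f,f'$ independently from the law of $F$ given $F_J=\alpha$. The unconditional covariance of $F$ equals that of $\Delta$, and has operator norm $vP/(P-1)\le1/2$. Thus $\E\ip\theta\xi^2\le|\theta|^2/(2p_\alpha)$ for each fixed $\theta$. Taking $\theta=\E\xi$ and $\theta=\xi'$ in turn gives
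\begin{align}
\E\ip\xi{\xi'}=|\E\xi|^2\le\frac1{2p_\alpha},\qquad \E\ip\xi{\xi'}^2\le\frac T{2p_\alpha}.
\end{align}
We have $|\ip\xi{\xi'}|\le T\le s^2$, and $e^y\le1+y+y^2$ for $|y|\le1$. Averaging \eqref{second} therefore yields
\begin{align}
\chi^2\big(\law(Z_1|F_J=\alpha)\,\big\|\,Q\big)\le\frac1{2p_\alpha}\Big(\frac1{s^2}+\frac T{s^4}\Big)\le\frac1{p_\alpha s^2}.
\end{align}
There are at most eight patterns, and $D\le\chi^2\log e$. Hence
\begin{align}
I(F_J;Z_1)\le\sum_\alpha p_\alpha D\big(\law(Z_1|F_J=\alpha)\,\big\|\,Q\big)\le\frac{8\log e}{s^2}\le\epsilon.
\end{align}
Lemma~\ref{relabel} and \eqref{gent} give \eqref{upper1}. This completes the proof of Theorem~\ref{main}.

\subsection{Smaller Permutation-Reversing Matrices}

Take $X_1=R+\bar Z$ and $X_2=-\bar Z$, where $\bar Z$ is uniform on an additive group of matrices that contains every possible $R$. Each share is then independent of $R$.

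For prime $q=P$, let the permutation be a uniform map $j\mapsto cj+c'$ of $\F_q$ with $c\ne0$. It sends each ordered pair of distinct indices to a uniform such pair. Its matrix has entries $R_{ij}=1-(i-cj-c')^{q-1}$. These are polynomials in $(i,j)$ of total degree at most $q-1$, which form a space of dimension $P(P+1)/2$. This is the classical code of the affine plane \cite{assmus}.

For single indices, let $R$ be a uniform cyclic shift and $\bar Z$ a uniform circulant matrix. Each share then has $P$ symbols. This completes the proof of Theorem~\ref{matrix}. If the users send $R^{-1}\Delta_u$ as in \cite{source}, the circulant sharing gives a $(1,0)$-private scheme with
\begin{align}\label{circ}
H(V_n)\le Th(r)+P\log q.
\end{align}

\subsection{Proof of Theorem~\ref{cheap}}

(a) We use a small, almost $t$-wise independent sample space, in the spirit of \cite{naor}. Draw $L$ independent copies of $\Delta$. There are at most $(2T)^t$ choices of a $t$-tuple of positions and a pattern on it. By Hoeffding's inequality, there is a list of $L$ copies in which the frequency of every such pattern is within $\sqrt{t\ln(4T)/L}$ of its probability. Fix this list, and let $F$ be a uniform entry of it.

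A pattern of probability zero does not occur in the list. Every other pattern has probability at least $(v/t)^t$, because each successive conditional probability is at least $\min\{r,1-r\}/t$. Bounding divergence by $\chi^2$ gives $D(\law(F_J)\|\law(\Delta_J))=O_{r,t}(\log T/L)$ for $|J|\le t$. This is at most $\epsilon$ for some $L=O_{r,t}(\log T/\epsilon)$. Mask $F$ with a uniform element of the subgroup of $\Z_q^T$ generated by the list. Each share is independent of $F$ and has entropy at most $L\log q$. Lemma~\ref{relabel} gives the claim.

(b) We combine the multiplication of Shamir shares \cite{bgw} with the graph-based approach to limited independence of \cite{siegel}. Let $L=\lceil4U^{1-1/t}\rceil$, and draw $2U$ independent uniform edges between two sets of $L$ vertices. The expected number of cycles of length $j$, counting parallel edges as $j=2$, is at most $(2U/L)^j\le2^{-j}U$ for $j\le t$. By deleting one edge from each short cycle, we obtain a graph with $U$ edges in which any $t$ edges form a forest. Assign one edge to each write.

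The coordinator draws independent uniform permutation matrices $R^{(1)},\dotsc,R^{(2L)}$, one for each vertex. Database $n\in\{1,2,3\}$ receives all matrices $R^{(i)}_n=R^{(i)}+n\bar Z^{(i)}$, with independent uniform noise. For the write $u$ on edge $(i,j)$, the key is $R^{(i)}R^{(j)}$, and the user sends $y_u=(R^{(i)}R^{(j)})^{-1}\Delta_u$. The vector $R^{(i)}_nR^{(j)}_ny_u$ is a polynomial of degree at most 2 in $n$, with constant term $\Delta_u$. Scaling it by $3,-3,1$ for $n=1,2,3$ gives additive shares.

The $y_u$ are independent of everything drawn by the coordinator, so the permutation matrices are independent of $V_n$. In a forest, an edge at a leaf has a uniform factor that no other edge uses. Removing leaves one at a time shows that any $t$ keys are independent and uniform. Hence any $t$ of the $\Delta_u$ are independent and uniform given $V_n$. Finally, $H(V_n)\le Th(r)+2LP^2\log q$ and $L\le5U^{1-1/t}$, which gives the stated cost.

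\subsection{Example}

Let $U=1$, $P=8$ and $r=1/2$, and let $q\ge4$ be a power of two. The template is one of the 14 affine planes of $\F_2^3$. Over the integers, $w_1\oplus w_2=w_1+w_2-2w_1w_2$, and the 14 indicators generate the same group as
\begin{align}
1,\quad w_1,\quad w_2,\quad w_3,\quad 2w_1w_2,\quad 2w_1w_3,\quad 2w_2w_3,\quad 4w_1w_2w_3.
\end{align}
Modulo $q$, this group has $q^8/32$ elements. A mask drawn from it hides the template and is five bits shorter than a one-time pad. From the relabeling, a database learns a list of 14 candidate supports out of 70, yet its belief about any three positions is unchanged. Four positions are not protected, since each candidate meets each of the others in an even number of points.

For a larger instance, let $q=2^{64}$, $P=2^{20}$, $U=2^{10}$ and $r=2^{-7}$. By \eqref{circ}, hiding single positions takes less than $0.13$ bits per position at each database. By \eqref{lower}, hiding pairs with zero leakage takes more than $49$ bits per position, in any two-database scheme. By \eqref{upper2}, $61$ bits suffice even for triples, while the dense one-time pad uses $64$.

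\begin{thebibliography}{99}

\bibitem{jia} Z.~Jia and S.~A.~Jafar, ``$X$-secure $T$-private federated submodel learning with elastic dropout resilience,'' \emph{IEEE Trans. Inf. Theory}, 2022.

\bibitem{journal} S.~Vithana and S.~Ulukus, ``Private read update write (PRUW) in federated submodel learning (FSL): Communication efficient schemes with and without sparsification,'' arXiv:2209.04421, 2022.

\bibitem{source} S.~Vithana and S.~Ulukus, ``Private federated submodel learning with sparsification,'' arXiv:2205.15992, 2022.

\bibitem{segment} S.~Vithana and S.~Ulukus, ``Private read-update-write with controllable information leakage for storage-efficient federated learning with top $r$ sparsification,'' arXiv:2303.04123, 2023.

\bibitem{chor} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, 1998.

\bibitem{itdpf} E.~Boyle, N.~Gilboa, Y.~Ishai, and V.~I.~Kolobov, ``Information-theoretic distributed point functions,'' in \emph{ITC}, 2022.

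\bibitem{preamble} H.~Asi, V.~Feldman, H.~Keller, G.~N.~Rothblum, and K.~Talwar, ``PREAMBLE: Private and efficient aggregation via block sparse vectors,'' arXiv:2503.11897, 2025.

\bibitem{ball} M.~Ball, V.~Podolskii, and M.~Prior, ``Quasipolynomial-size private simultaneous messages, improved PIR and LDC,'' arXiv:2612.15483, 2026.

\bibitem{bitar} R.~Bitar, M.~Egger, A.~Wachter-Zeh, and M.~Xhemrishi, ``Sparsity and privacy in secret sharing: A fundamental trade-off,'' arXiv:2308.06413, 2023.

\bibitem{sample} B.~Rassouli, F.~E.~Rosas, and D.~G\"und\"uz, ``Data disclosure under perfect sample privacy,'' arXiv:1904.01711, 2019.

\bibitem{sin} P.~Sin, ``Smith normal forms of incidence matrices,'' \emph{Sci. China Math.}, 2013.

\bibitem{assmus} E.~F.~Assmus and J.~D.~Key, \emph{Designs and Their Codes}. Cambridge University Press, 1992.

\bibitem{aha} F.~Aurenhammer, F.~Hoffmann, and B.~Aronov, ``Minkowski-type theorems and least-squares clustering,'' \emph{Algorithmica}, 1998.

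\bibitem{lawler} G.~F.~Lawler, ``Weak convergence of a random walk in a random environment,'' \emph{Comm. Math. Phys.}, 1982.

\bibitem{kuo} H.-J.~Kuo and N.~S.~Trudinger, ``Linear elliptic difference inequalities with random coefficients,'' \emph{Math. Comp.}, 1990.

\bibitem{bana} W.~Banaszczyk, ``New bounds in some transference theorems in the geometry of numbers,'' \emph{Math. Ann.}, 1993.

\bibitem{cover} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{naor} J.~Naor and M.~Naor, ``Small-bias probability spaces: Efficient constructions and applications,'' \emph{SIAM J. Comput.}, 1993.

\bibitem{bgw} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{STOC}, 1988.

\bibitem{siegel} A.~Siegel, ``On universal classes of extremely random constant-time hash functions,'' \emph{SIAM J. Comput.}, 2004.

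\end{thebibliography}

\end{document}
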